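# How Universal Can the CP Tensor Kernel Be? Degree Thresholds for Support Tensor Machines

Claude

*Autonomous unpublished manuscript*

## Abstract

The consistency theory of the Tensor Ensemble Classifier (TEC) assumes that its kernel $K$, built from CP factors, is universal. The factors are determined only up to scaling, so this assumption depends on how they are normalized. We study all continuous normalizations, with Gaussian mode kernels, on a neighborhood of uniquely decomposable tensors of rank $r\ge2$, order $d\ge3$ and size $I_1\times\dots\times I_d$. Put $M=\sum_jI_j/(d-1)$. If $M>4$, no continuous normalization makes $K$ universal, and TEC with hinge loss, its prescribed regularization and a fixed voting threshold is inconsistent on a four-point distribution. We then ask which power $(1+K)^q$ repairs the kernel. The usual normalizations need $q=r$. For a Baire-generic continuous normalization, the least degree giving strict positive definiteness is exactly $\min\{r,\lfloor\log_2M\rfloor+1\}$. The least degree giving universality is generically $\Theta(\sqrt M)$ when $M=O(r)$, and we determine it within a factor $O(\sqrt{\log r})$ in general.

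## 1 Introduction

Images, brain scans and spatio-temporal records are naturally stored as tensors. A Candecomp/Parafac (CP) decomposition compresses a tensor into $r$ rank-one terms, each described by one vector per mode. The kernel of He et al. (2014) compares two tensors through these vectors, and a Support Tensor Machine (STM) is the support vector machine with this kernel.

Li, Karim and Maiti (2021) train STMs on randomly projected factors, which they call RPSTMs, and let them vote. The resulting classifier is TEC. Their consistency theorem assumes that the tensor kernel is universal (their condition AS.2), a property they attribute to Li and Maiti (2019).

This assumption is delicate. If each rank-one term is normalized on its own, every decision function is additive over the terms, so universality fails for $r\ge2$. However, each term has $d-1$ free scaling constants, and these may depend on the whole tensor. Kolmogorov's superposition theorem shows that sums of functions of well-chosen continuous inner functions can represent everything. It is therefore not evident whether a good normalization can rescue the kernel, or how much nonlinearity must be added if it cannot.

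**Our contribution:** We work with Gaussian mode kernels and exact, continuous decompositions on a neighborhood where the rank-$r$ decomposition is unique. With $M=\sum_jI_j/(d-1)$ and $K_q=(1+K)^q$, we prove three results.

1. **An obstruction for every continuous normalization.** If $M>4$, there are four tensors on which every RPSTM has error at least $1/4$, although the Bayes error is zero. If $r\ge2\log_2M$, then $K_q$ is not even strictly positive definite for $q\le\log_2M-2$.

2. **An exact threshold for fitting finite samples.** For a generic continuous normalization, $K_q$ is strictly positive definite if and only if $q\ge r$ or $2^q>M$. The logarithmic obstruction is thus sharp up to two in the degree.

3. **A square-root threshold for universality.** For a generic continuous normalization, degree $\lceil17\sqrt M\,\rceil$ gives universality, however large the rank. We prove a generic lower bound of the same order when $M=O(r)$. In all ranges our generic upper and lower bounds differ by $O(\sqrt{\log r})$.

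**Outline:** Section 2 discusses earlier work and Section 3 sets up the model. Section 4 states the results, Section 5 gives examples, and Section 6 concludes. Proofs are in the appendix.

## 2 Related Work

Kour et al. (2023) observed that the non-uniqueness of the factors affects this kernel, and they equilibrate the norms within each term. Christmann and Steinwart (2010) construct universal kernels by applying a full power series to an injective feature map. Here that corresponds to $q=\infty$, and the reduction to $q=r$ is elementary. We know of no earlier bound below $r$, and of no obstruction covering normalizations that couple the terms.

Kolmogorov (1957) represents every continuous function of $N$ variables using $2N+1$ fixed inner functions. Kahane (1975) gave a Baire category proof, and Sternfeld (1985) showed that $2N+1$ is necessary for exact representation. We borrow the nearly locally constant inner functions and the category method. The theorem itself does not apply, because a normalization supplies fewer free functions than there are variables. Sternfeld's bound does not apply either, since our inner maps are vector valued and we ask only for approximation.

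Sums of functions of $q$ set elements are known as Janossy pooling (Murphy et al., 2019). Wagstaff et al. (2022) use the Borsuk–Ulam theorem to bound the latent dimension of sum pooling. Our topological argument uses the product-of-spheres obstruction of Fadell and Husseini (1988), with a leading-monomial calculation like that of Mani-Levitska, Vrećica and Živaljević (2006).

The universality bounds borrow ideas from query complexity: minimum finding (Dürr and Høyer, 1996), small-error search (Buhrman et al., 1999), and symmetrization followed by Markov's inequalities (Nisan and Szegedy, 1994; Aaronson, 2005). Our lower bound has the same order as the quantum complexity of identifying an $r$-bit string among $M$ candidates (Kothari, 2014). We do not use that theorem.

## 3 Methodology

### 3.1 Notations and Tensor Algebra

Let $d\ge3$, $r\ge2$ and $I_j\ge2$. We consider tensors
$$\mathscr X=\sum_{k=1}^r\mathbf x_k^{(1)}\otimes\dots\otimes\mathbf x_k^{(d)},\qquad \mathbf x_k^{(j)}\in\mathbb R^{I_j},$$
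and write
$$m=\sum_jI_j,\qquad \nu=d-1,\qquad p=m-\nu,\qquad M=m/\nu .$$

Take a rank-one tensor whose entry $(i_1,\dots,i_d)$ is nonzero. Every nearby rank-one tensor is uniquely of the form $\mathbf a^{(1)}\otimes\dots\otimes\mathbf a^{(d)}$ with $a^{(j)}_{i_j}=1$ for $j<d$. This leaves $p$ free entries.

For each of the $r$ terms, let these entries range over a small closed cube, rescaled so that $t_k\in[-1,1]^p$. We obtain tensors $\mathscr X(t)$ indexed by $t\in Q=[-1,1]^{rp}$, and call this family a *patch*.

### 3.2 Normalizations

Every factorization of the $k$-th term has the form
$$\Big(c_1\mathbf a^{(1)},\dots,c_\nu\mathbf a^{(\nu)},\ \mathbf a^{(d)}/(c_1\cdots c_\nu)\Big),\qquad c_j=\pm e^{s_{k,j}} .$$
If the factors depend continuously on $t$, the signs are constant, and we fix them. A *continuous normalization* is therefore a function
$$s=(s_1,\dots,s_r)\in C(Q,\mathbb R^{r\nu}).$$
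The factors of term $k$ and the vector
$$u_k(t)=(t_k,s_k(t))\in\mathbb R^m$$
determine each other continuously, so we also call $u_k$ the $k$-th term.

A normalization is *termwise* if each $s_k$ depends only on $t_k$. Unit-norm and equal-norm scalings are termwise. A property is *generic* if it holds on a dense $G_\delta$ subset of $C(Q,\mathbb R^{r\nu})$. In particular, it can be achieved by an arbitrarily small uniform change of any continuous normalization.

### 3.3 Support Tensor Machines and Their Ensemble

The tensor kernel and its powers are
$$K(\mathscr X,\mathscr Y)=\sum_{k,l=1}^r\prod_{j=1}^dK^{(j)}(\mathbf x_k^{(j)},\mathbf y_l^{(j)}),\qquad K_q=(1+K)^q,\quad q\ge1 .$$
An STM minimizes $\lambda\|f\|^2+n^{-1}\sum_iL(y_i,f(\mathscr X_i))$ over the reproducing kernel Hilbert space (RKHS) of $K$. An RPSTM uses the kernel $K_{\mathbf A}$ obtained by replacing each $\mathbf x_k^{(j)}$ with $\mathbf A_k^{(j)}\mathbf x_k^{(j)}$.

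TEC averages $\operatorname{Sign}(f)$ over $b$ RPSTMs whose matrices are drawn independently of the data. It predicts $+1$ when the average is at least $\gamma$, and $-1$ otherwise. In this average we take $\operatorname{Sign}(0)=0$.

## 4 Statistical Property of the Tensor Kernel

The following conditions are assumed throughout.

- **A.1** The $r$ cubes of rank-one tensors are disjoint. Each tensor of the patch has a unique $r$-term decomposition, up to order and scaling.
- **A.2** Each $K^{(j)}$ is a Gaussian kernel.
- **A.3** The normalization is continuous.

By Kruskal's theorem (Sidiropoulos and Bro, 2000), A.1 holds for small patches around factors in general position whenever $\sum_j\min(I_j,r)\ge2r+d-1$. This includes every $r\le\min_jI_j$. Under A.1 we identify the patch with $Q$.

A kernel is *universal* if its RKHS is dense in $C(Q)$. It is *strictly positive definite* if all Gram matrices of distinct points are nonsingular, so that every finite sample can be interpolated. Let $q_{\rm un}(s)$ and $q_{\rm pd}(s)$ be the least degrees for which $K_q$ has these properties.

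**Proposition 1.** *Both properties persist when $q$ increases, and $q_{\rm pd}(s)\le q_{\rm un}(s)\le r$. For termwise normalizations, both degrees equal $r$.*

### 4.1 An Obstruction for Every Normalization

**Theorem 1.** *Suppose that*
$$\sum_{i=0}^q\Big(\Big\lfloor\frac{2^ir}{M}\Big\rfloor+1\Big)\le r.\tag{1}$$
*For every continuous normalization there are distinct points $t^\omega\in Q$, indexed by $\omega\in\{\pm1\}^{q+1}$, such that*
$$\sum_\omega\omega_0\cdots\omega_q\,f(t^\omega)=0\tag{2}$$
*whenever $f$ is a sum of functions of at most $q$ terms each. In particular, $q_{\rm pd}(s)>q$. Condition (1) holds in each of these cases:*

1. *$q=1$ and $M>4$;*
2. *$r\ge2q$ and $M\ge2^{q+2}$;*
3. *$q=r-1$ and $M>r2^{r-1}$.*

The first case covers all formats with every $I_j\ge4$. For those formats, condition AS.2 of Li, Karim and Maiti cannot hold on any set containing a patch with a continuous normalization. The next corollary shows that distribution-free consistency fails with it.

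**Corollary 1.** *Let $M>4$. For every continuous normalization there is a distribution on four labeled tensors, with Bayes risk zero, for which the following hold.*

1. *Every RPSTM, for any sample and any projection matrices, has classification error at least $1/4$ and hinge risk at least $1$.*
2. *Train TEC with hinge loss and $n\lambda_n^2\to\infty$, with any deterministic choice of $b$ and $\gamma$. Its expected classification error is at least $1/4-o(1)$ as $n\to\infty$ through multiples of four.*

### 4.2 Price for Fitting Finite Samples

**Theorem 2.** *For a generic continuous normalization,*
$$q_{\rm pd}(s)=\min\{r,\ \lfloor\log_2M\rfloor+1\}.$$

If $r\ge2\log_2M$, the second case of Theorem 1 gives $q_{\rm pd}(s)\ge\lfloor\log_2M\rfloor-1$ for every continuous $s$. No continuous normalization then improves on a generic one by more than two.

### 4.3 Price for Universality

Put $\ell=\min\{r,\log_2M\}$ and
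$$\Gamma(r,M)=\begin{cases}\sqrt M,& M\le r,\\[2pt] \sqrt{\dfrac{r\ell}{1+\ln(r/\ell)}},& M>r.\end{cases}$$

**Theorem 3.** *There are absolute constants $c,C>0$ such that, for a generic continuous normalization,*
$$c\,\Gamma(r,M)\le q_{\rm un}(s)\le\min\big\{r,\ 17\sqrt M,\ C\sqrt{r\ln(2M)}\big\}.$$
*If $M<2^{r-1}$, then generically we also have $q_{\rm un}(s)\le r-1$.*

The bounds agree up to constants when $M=O(r)$ or $\log M=\Omega(r)$. Their ratio is always $O(\sqrt{\log r})$.

Theorems 1 and 3 also locate the point at which normalization stops helping. Some continuous normalization beats degree $r$ if $M<2^{r-1}$, and none does if $M>r2^{r-1}$.

Whenever $K_q$ is universal, the unprojected hinge-loss machine with this kernel is consistent for every distribution on the patch, provided $\lambda_n\to0$ and $n\lambda_n^2\to\infty$ (Steinwart, 2005).

## 5 Examples

Model F3 of Li, Karim and Maiti uses rank-three tensors of size $50\times50\times50\times50$. Here $M=200/3>12$. On a patch in this format, degree three is necessary and sufficient for universality under every continuous normalization.

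For rank-$I$ tensors of size $I\times I\times I$ we have $M=3I/2$. For large $I$ the thresholds separate:

| Normalization | $q_{\rm pd}$ | $q_{\rm un}$ |
|---|---|---|
| Termwise | $I$ | $I$ |
| Generic continuous | $\lfloor\log_2(3I)\rfloor$ | $\Theta(\sqrt I)$ |

Between the two generic thresholds, the kernel interpolates every finite sample but cannot approximate every continuous function.

## 6 Conclusion

For $M>4$, no continuous scaling of exact CP factors makes the tensor kernel universal on a patch. Scaling can nevertheless lower the required polynomial degree from $r$ to $O(\sqrt M)$, and to about $\log_2M$ if only interpolation is wanted.

The positive results are existence statements and do not supply a practical normalization. Two questions remain open. One is the factor $\sqrt{\log r}$ in the middle range of Theorem 3. The other is whether an exceptional continuous normalization can beat the generic order for universality, since only Theorem 1 gives a lower bound for all of them.

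## A Appendix

### A.1 Definition of parameters

Distances in $Q$ are taken in the supremum norm. For $S\subseteq\{1,\dots,r\}$, write $u_S=(u_k)_{k\in S}$.

- $\mathcal V_q$ is the span of the functions $\phi(u_S(t))$, with $|S|\le q$ and $\phi$ continuous on $(\mathbb R^m)^S$.
- A finite signed Borel measure on $Q$ is *$q$-null* if its image under $u_S$ vanishes whenever $|S|\le q$.
- The index $\iota$ runs over the $rm$ scalar coordinates $u_\iota$ of $(u_1,\dots,u_r)$. The term containing coordinate $\iota$ is $k(\iota)$.
- A *parity cube* consists of a partition $J_0,\dots,J_q$ of the terms and distinct points $t^\omega$, $\omega\in\{\pm1\}^{q+1}$, such that $u_k(t^\omega)$ depends only on $\omega_i$ for $k\in J_i$.

Any $q$ terms miss one of the $q+1$ blocks. A parity cube therefore satisfies (2) and supports a nonzero $q$-null measure.

### A.2 Useful lemmas

**Lemma 1.** *The RKHS of $K_q$ and $\mathcal V_q$ have the same closure in $C(Q)$. Hence $K_q$ is universal exactly when there is no nonzero $q$-null measure. It is strictly positive definite exactly when there is no such measure with finite support.*

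*Proof.* Each section $K_q(\mathscr X,\cdot)$ lies in $\mathcal V_q$. The kernel is bounded, so its RKHS lies in $\overline{\mathcal V_q}$.

Conversely, $\prod_jK^{(j)}$ is a Gaussian kernel on $\mathbb R^m$, and its RKHS is dense in the continuous functions on any compact set. For $\phi$ in that RKHS, the function $\sum_k\phi(\mathbf x_k^{(1)},\dots,\mathbf x_k^{(d)})$ belongs to the RKHS of $K$. By A.1 and A.3, the factors of different terms range over disjoint compact sets. Thus each continuous function of a single $u_k$ is a uniform limit of such sums.

The RKHS of $1+K$ contains these sums and the constants, and products of $q$ of its elements lie in the RKHS of $K_q$. The Stone–Weierstrass theorem now gives the reverse inclusion.

The criterion for universality follows from the Hahn–Banach and Riesz theorems. For finitely supported $\mu$, we have $\iint K_q\,d\mu\,d\mu=0$ exactly when $\mu$ annihilates the RKHS. This gives the last assertion. ∎

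The next lemma is the basis of both positive results. Each scalar coordinate proposes a location for the whole tensor, and at least a fraction $1/M$ of the proposals are accurate.

**Lemma 2.** *A generic normalization has the following property. For every $\delta>0$ there are continuous maps $c_\iota:\mathbb R\to Q$ such that, at every $t\in Q$,*
$$\|c_\iota(u_\iota(t))-t\|<\delta\quad\text{for at least } r\nu \text{ indices }\iota.\tag{3}$$

*Proof.* Let $\mathcal G_\delta$ be the set of normalizations admitting such maps. By Baire's theorem it suffices to show that $\mathcal G_\delta$ is open and dense.

With the $c_\iota$ fixed, consider the $r\nu$-th smallest error in (3). Its maximum over $t$ is attained and depends continuously on $s$. Hence $\mathcal G_\delta$ is open.

For density, fix $s^0$ and $\eta>0$. For each of the $r\nu$ scaling coordinates $\alpha$, cover $Q$ by finitely many open axis-parallel boxes $D_{\alpha,1},D_{\alpha,2},\dots$. Choose them to meet $Q$, to have diameter below $\delta$, and so that $s^0_\alpha$ oscillates by less than $\eta$ on each. After slight enlargement, the endpoints of all sides of all boxes, over all $\alpha$, are distinct real numbers.

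Choose $\zeta>0$ small enough that:

- the closed intervals of radius $\zeta$ around these endpoints are disjoint;
- in each cover, every $t\in Q$ is at distance at least $\zeta$ from the complement of some box.

Pick points $a_{\alpha,i}\in D_{\alpha,i}\cap Q$ and distinct numbers $v_{\alpha,i}$ within $\eta$ of $s^0_\alpha(a_{\alpha,i})$. Define
$$\psi_{\alpha,i}(t)=\min\{1,\operatorname{dist}(t,D_{\alpha,i}^c)/\zeta\},\qquad s_\alpha=\sum_iv_{\alpha,i}\,\psi_{\alpha,i}\prod_{l<i}(1-\psi_{\alpha,l}).$$
The weights multiplying the $v_{\alpha,i}$ are nonnegative and sum to one on $Q$. Thus $\|s-s^0\|<2\eta$.

For a scaling coordinate $\alpha$, set $c_\alpha(v_{\alpha,i})=a_{\alpha,i}$. For a coordinate $\beta$ of $t$, set $c_\beta=a_{\alpha,i}$ on the $\zeta$-intervals around the two endpoints of side $\beta$ of $D_{\alpha,i}$. These prescriptions do not conflict, and they extend continuously because $Q$ is convex.

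Fix $t$ and $\alpha$, and let $D_{\alpha,i}$ be the first box containing $t$. If $\psi_{\alpha,i}(t)=1$, then $s_\alpha(t)=v_{\alpha,i}$ and coordinate $\alpha$ is accurate. Otherwise some coordinate $\beta$ of $t$ is within $\zeta$ of an endpoint of the corresponding side of this box, and coordinate $\beta$ is accurate.

Different $\alpha$ yield different accurate coordinates, since a real number lies in at most one of the $\zeta$-intervals. Hence $s\in\mathcal G_\delta$. ∎

### A.3 Proof of Proposition 1

Monotonicity and $q_{\rm pd}\le q_{\rm un}$ follow from Lemma 1. The $r$ terms together contain $t$, so $\mathcal V_r=C(Q)$. For a termwise normalization, choosing two values for each $t_k$ gives a parity cube with $q=r-1$. ∎

### A.4 Proof of Theorem 1

By (1), we can partition the terms into blocks $J_0,\dots,J_q$ of sizes $r_i>2^ir/M$. Let $v_i$ range over the Euclidean unit sphere in the $pr_i$ coordinates of $t$ belonging to $J_i$. Write $\omega v=(\omega_0v_0,\dots,\omega_qv_q)\in Q$. For $S\subseteq\{0,\dots,q\}$, define
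$$\widehat s_{k,S}(v)=2^{-q-1}\sum_\omega\omega^Ss_k(\omega v)\in\mathbb R^\nu,\qquad\omega^S=\prod_{i\in S}\omega_i .$$
We seek $v$ such that
$$\widehat s_{k,S}(v)=0\quad\text{for all } i,\ k\in J_i \text{ and } S\ne\emptyset,\{i\}.\tag{4}$$
By Fourier inversion, $s_k(\omega v)$ then depends only on $\omega_i$ for $k\in J_i$. The points $t^\omega=\omega v$ thus form a parity cube.

Since $\widehat s_{k,S}(\omega v)=\omega^S\widehat s_{k,S}(v)$, the functions in (4) define a section of a sum of real line bundles over $\prod_i\mathbb{RP}^{pr_i-1}$. The mod-two cohomology ring of this space is
$$\mathbb F_2[a_0,\dots,a_q]/(a_0^{pr_0},\dots,a_q^{pr_q}).$$
The line bundle with character $\omega^S$ has first Stiefel–Whitney class $\sum_{l\in S}a_l$. The top class of the sum is therefore
$$w=\prod_{i=0}^q\ \prod_{S\ne\emptyset,\{i\}}\Big(\sum_{l\in S}a_l\Big)^{\nu r_i}.$$
A section without zeros would force $w=0$.

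Order monomials lexicographically with $a_q>\dots>a_0$. Exactly $2^i$ sets $S$ have maximum $i$, so the leading monomial of $w$ is
$$\prod_ia_i^{\nu(2^ir-r_i)}.$$
We have $\nu(2^ir-r_i)<pr_i$, because $r_i>2^ir\nu/(p+\nu)$. This monomial survives in the quotient, and the ideal is generated by monomials. Hence $w\ne0$ and (4) has a solution.

It remains to check the three cases. Condition (1) says that the integer $\sum_i\lfloor2^ir/M\rfloor$ is less than $r-q$.

1. The integer is $0$ for $r=2$, at most $1$ for $r=3$, and less than $3r/4\le r-1$ for $r\ge4$.
2. It is less than $2^{q+1}r/M\le r/2\le r-q$.
3. It is $0$. ∎

### A.5 Proof of Corollary 1

Take the four points of Theorem 1 with $q=1$, with equal probabilities and labels $y_\omega=\omega_0\omega_1$. Every RPSTM function is a sum of functions of single terms, so $\sum_\omega y_\omega f(t^\omega)=0$. Correct classification of all four points would make this sum positive, whichever label is assigned to $f=0$. Jensen's inequality gives the hinge bound.

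For the ensemble, let $n_\omega$ be the sample counts and put $\Delta_\omega=n_\omega/n-1/4$. Replacing the hinge loss by $1-yf$ gives a lower bound on the training objective. By (2), the unique minimizer of this lower bound is
$$f_{\mathbf A}=\frac1{2\lambda_n}\sum_\omega\Delta_\omega y_\omega K_{\mathbf A}(t^\omega,\cdot).$$

We have $0\le K_{\mathbf A}\le r^2$ and $\|\Delta\|_1=O_P(n^{-1/2})$. The event $r^2\|\Delta\|_1\le2\lambda_n$ therefore has probability tending to one. On it, $|f_{\mathbf A}|\le1$ for every $\mathbf A$, so $f_{\mathbf A}$ also minimizes the hinge objective. The average vote $\tau$ at each point is then an odd function of $\Delta$.

For $4\mid n$, the multinomial local limit theorem shows that the laws of $\Delta$ and $-\Delta$ have total variation distance $o(1)$. If $\gamma>0$, it follows that $\mathbb P(\tau\ge\gamma)\le1/2+o(1)$ at both positive points. If $\gamma\le0$, then $\mathbb P(\tau<\gamma)\le1/2+o(1)$ at both negative points. In either case the expected error is at least $1/4-o(1)$. ∎

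### A.6 Proof of Theorem 2

**Upper bound.** Let $s$ satisfy Lemma 2, and let $\mu\ne0$ be $q$-null with finite support $E$. Take $\delta$ below half the minimum distance in $E$. Each value of $u_\iota$ then gives an accurate proposal for at most one point of $E$. Counting accurate proposals,
$$r\nu|E|\le\sum_\iota|u_\iota(E)|\le m\sum_k|u_k(E)|.\tag{5}$$

Every nonempty fiber of $u_k$ in $E$ has at least $2^q$ points. Indeed, suppose one has fewer. While it has more than one point, choose a term that is not constant on it and restrict to a least frequent value. Each step at least halves the size, so at most $q-1$ steps isolate one point. The marginal of $\mu$ on at most $q$ terms is then nonzero, a contradiction.

Thus $|u_k(E)|\le2^{-q}|E|$, and (5) gives $2^q\le M$. Lemma 1 and Proposition 1 yield the upper bound.

**Lower bound.** Let $q<r$ and $2^q\le M$. We show that every open set of normalizations contains an open ball whose members all have a parity cube.

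After a small change, a given normalization equals a constant $\sigma$ near the origin. Partition the terms into $q+1$ nonempty blocks, and let $i(k)$ be the block containing $k$. Choose distinct points $\omega v$ in the interior of the constant region, using the notation of A.4 with small nonzero $v_i$.

Introduce unknowns $\xi_{k,+},\xi_{k,-}\in\mathbb R^m$. Split the vector $\xi^\omega=(\xi_{k,\omega_{i(k)}})_k$ into $(x^\omega,y^\omega)\in\mathbb R^{rp}\times\mathbb R^{r\nu}$. Any sufficiently small solution of
$$s(\omega v+x^\omega)-\sigma-y^\omega=0\quad\text{for all }\omega\tag{6}$$
gives a parity cube with points $\omega v+x^\omega$.

Each $\xi^\omega$ contains $rm$ scalar unknowns, and each unknown occurs in $2^q$ of these vectors. Any $a$ of the vectors therefore contain at least $arm/2^q\ge ar\nu$ distinct unknowns. By Hall's theorem, we can assign to each $\omega$ a set of $r\nu$ of its unknowns, with no unknown assigned twice. Hence there are $r\nu\times rm$ matrices $\mathbf C_\omega$ for which $\xi\mapsto(\mathbf C_\omega\xi^\omega)_\omega$ is surjective.

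Surjectivity survives small perturbations, and also multiplication of each $\mathbf C_\omega$ on the left by an invertible matrix. We may thus assume that $\mathbf C_\omega(x,y)=\mathbf D_\omega x-y$. Let $\mathbf R$ be a right inverse of the surjection.

A further arbitrarily small change gives a normalization $s^*$ equal to $\sigma+\mathbf D_\omega(t-\omega v)$ near each $\omega v$. Substitute $\xi=\mathbf Rz$ in (6). For $s=s^*$, the left side is the identity map on a small closed ball of values of $z$. By Brouwer's theorem, it has a zero in that ball for every $s$ close enough to $s^*$.

So $q_{\rm pd}(s)>q$ on an open dense set. ∎

### A.7 Proof of Theorem 3: upper bounds

Let $s$ satisfy Lemma 2. Suppose that $\mu$ is $q$-null with $|\mu|(Q)=1$, and write $d\mu=\chi\,d|\mu|$ with $\chi=\pm1$.

**Discretization.** Fix $\epsilon>0$. Partition $Q$ by a fine coordinate grid whose cutting hyperplanes are $|\mu|$-null. Write the cell of $t$ as a string $z=(z_1,\dots,z_r)$, where $z_k$ is the cell of $t_k$. By regularity of $|\mu|$, the grid can be chosen so that some function $f$ with values $\pm1$ satisfies $f(z)=\chi(t)$ outside a set of measure $\epsilon$.

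Choose $\delta$ so that the $\delta$-neighborhood of the cutting hyperplanes has measure at most $\epsilon$. Let $z^\iota$ be the cell of $c_\iota(u_\iota(t))$. This string is a Borel function of term $k(\iota)$ alone. Call $\iota$ *right* if $z^\iota=z$, and *wrong* otherwise. Outside a set of measure $2\epsilon$, we have $f(z)=\chi(t)$ and at least $r\nu$ indices are right.

We will construct weights $w_\iota(t)$ with three properties.

- **(W1)** Each $w_\iota$ is a finite sum of bounded Borel functions, each involving term $k(\iota)$ and at most $q-1$ other terms.
- **(W2)** $|w_\iota|\le2$ everywhere.
- **(W3)** Whenever at least $r\nu$ indices are right,
$$\sum_{\iota\ \rm right}w_\iota-\sum_{\iota\ \rm wrong}|w_\iota|\ge\kappa,$$
where $\kappa>0$ depends only on $r,m,\nu$.

Given such weights, put $F=\sum_\iota f(z^\iota)w_\iota$. By (W1), $\int F\,d\mu=0$. By (W2) and (W3),
$$\int F\,d\mu=\int\chi F\,d|\mu|\ge\kappa(1-2\epsilon)-4rm\epsilon .$$
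This is positive for small $\epsilon$, a contradiction. By Lemma 1, the weights therefore prove that $K_q$ is universal.

**Degree at most $17\sqrt M$.** Order strings lexicographically, with the following order on symbols at position $l$: the true symbol $z_l$ comes first, and the others follow in a fixed order. Order the indices $\iota$ by their strings $z^\iota$, breaking ties in a fixed way. The right indices come first.

Put $N=rm$, and let $\rho_\iota\in\{0,\dots,N-1\}$ be the number of indices preceding $\iota$. To compare $\iota'$ with $\iota$, one needs only their two strings and the symbol $z_l$ at the first position where they differ. Summing over $\iota'$ and the possible positions $l$ expresses $\rho_\iota$ as a sum of functions of term $k(\iota)$ and at most two other terms.

Let $a=\lceil4\sqrt M\,\rceil$. Define a polynomial $P$ of degree $2(a-1)$ by
$$P(\sin^2\theta)=\Big(\frac{\sin a\theta}{a\sin\theta}\Big)^4,$$
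and set $w_\iota=P(\rho_\iota/N)$. Then (W1) holds with $q=1+4(a-1)\le17\sqrt M$.

On $[0,1]$ we have $0\le P(x)\le\min\{1,a^{-4}x^{-2}\}$, which gives (W2). If $x=\sin^2\theta\le a^{-2}$ with $0\le\theta\le\pi/2$, then $a\theta\le\pi/2$, so $P(x)\ge(2/\pi)^4>1/7$.

Suppose at least $r\nu=N/M$ indices are right. All ranks up to $N/a^2$ then belong to right indices, whose weights sum to at least $N/(7a^2)$. The weights of the wrong indices sum to at most
$$\frac{N^2}{a^4}\sum_{i\ge r\nu}\frac1{i^2}\le\frac{2N^2}{a^4r\nu}=\frac{2NM}{a^4}\le\frac N{8a^2}.$$
This proves (W3).

**Degree $O(\sqrt{r\ln(2M)})$.** We use a known consequence of small-error search and symmetrization (Buhrman et al., 1999). For $0<\eta\le1/2$, there is a polynomial $P$ of degree $O(\sqrt{r\ln(1/\eta)})$ with $P(0)=1$ and $|P(i)|\le\eta$ for $i=1,\dots,r$.

Take $\eta=1/(2M)$, put $e_l=\mathbf 1[z^\iota_l\ne z_l]$, and set $w_\iota=P(\sum_le_l)$. Each $e_l$ involves only terms $k(\iota)$ and $l$, so (W1) holds with $q=1+\deg P$. Property (W2) is clear, and (W3) holds with $\kappa=r\nu-rm/(2M)=r\nu/2$.

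**Degree $r-1$.** With $k=k(\iota)$ and the same $e_l$, set
$$w_\iota=(1-e_k)\Big[\prod_{l\ne k}(1-e_l)-2^{1-r}\prod_{l\ne k}(1-2e_l)\Big].$$
The monomial $\prod_{l\ne k}e_l$ cancels, which gives (W1) with $q=r-1$. Each weight is within $2^{1-r}$ of the indicator that $\iota$ is right. This gives (W2), and (W3) with $\kappa=r\nu-rm2^{1-r}$, which is positive when $M<2^{r-1}$. ∎

### A.8 Proof of Theorem 3: lower bound

**Lemma 3.** *Let $1\le h\le B\le r$ be integers, and put $W=\sum_{i<h}\binom{B-1}i$. Suppose that*
$$4BW+1\le M,\qquad 30q^2\le hB.$$
*Then $K_q$ fails to be universal for an open dense set of normalizations.*

*Proof.* We build a level set of $s$ that survives perturbation, and show that functions in $\mathcal V_q$ cannot peak at one of its points.

**Step 1: the normalization.** Divide the terms into $B$ blocks, each with at least $r/(2B)$ terms. Each block contains at least
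$$\frac{pr}{2B}=\frac{(M-1)r\nu}{2B}\ge2r\nu W\ge r\nu W+2$$
coordinates of $t$.

After a small change, a given normalization equals a constant $\sigma$ near a small closed box $\Omega\subset Q$. Rescale the coordinates of $\Omega$ separately, so that block $i$ contains:

- a tag $\tau_i\in[0,1]$;
- a flag in $[0,1]$;
- the coefficients, each in $[-R,R]$, of a polynomial $P_i:\mathbb R\to\mathbb R^{r\nu}$ of degree below $W$.

The constant $R=R(B,h)$ is chosen in Step 2, and any remaining coordinates play no role. For small $\eta>0$, define on $\Omega$
$$s^*(t)=\sigma+\eta\sin\Big(\sum_iP_i(\tau_1+\dots+\tau_B)\Big),$$
with the sine taken coordinatewise. Extend this modification continuously to $Q$, changing the normalization by at most $\eta$.

It suffices to prove non-universality for every $s$ with $\|s-s^*\|<\eta$. Fix such an $s$, and put $Z=\{t\in\Omega:s(t)=\sigma\}$.

**Step 2: hybrids in the level set.** For $t,t'\in\Omega$ and $S\subseteq\{1,\dots,B\}$, let $t^S$ take the blocks in $S$ from $t'$ and the others from $t$. We claim that for every $t\in\Omega$ there is $t'\in\Omega$, with any prescribed flags, such that
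$$t^S\in Z\quad\text{whenever }1\le|S|\le h.\tag{7}$$

Choose signs so that $\tau_i'=\tau_i\pm2^{-i}\in[0,1]$. The tag sums $\theta_S$ of the points $t^S$ lie in $[0,B]$ and are separated by at least $2^{-B}$. Consider the linear map
$$(P_i')_i\longmapsto\Big(\sum_{i\in S}P_i'(\theta_S)\Big)_{1\le|S|\le h}.$$
At most $W$ of these sets have $\max S=i$. Choosing $P_1',\dots,P_B'$ successively by Lagrange interpolation therefore gives a linear right inverse $\mathbf T$. Its norm, for the supremum norms, is at most some $\Lambda(B,h)$ that is independent of $t$ and $R$. Set $R=5\Lambda$.

Let $b_S$ be $\sum_{i\notin S}P_i(\theta_S)$, reduced coordinatewise modulo $2\pi$ into $[-\pi,\pi]$. For a family $v=(v_S)$ with all entries in $[-\pi/2,\pi/2]$, take $(P'_i)_i=\mathbf T(v-b)$. These coefficients lie in $[-R,R]$, and
$$s^*(t^S)-\sigma=\eta\sin v_S.$$
Since $\|s-s^*\|<\eta$, each coordinate of $v\mapsto(s(t^S)-\sigma)_S$ has opposite signs on the corresponding pair of faces of the cube. By the Poincaré–Miranda theorem, this map has a zero. This proves (7).

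Let $Z_0$ be the closed set of points of $Z$ having at least one zero flag. Prescribing zero flags for $t'$ puts all the hybrids in (7) into $Z_0$. Taking all flags of both $t$ and $t'$ equal to one produces a point $t^*\in Z\setminus Z_0$.

**Step 3: an inequality for $\mathcal V_q$.** Let $G\in\mathcal V_q$. Fix a representation of $G$, and define $F$ on $\Omega$ by replacing $s(t)$ with $\sigma$ in it. Then $F=G$ on $Z$, and $F$ is a sum of continuous functions of at most $q$ blocks of $t$ each.

Fix $t\in\Omega$, and choose $t'$ as in (7) with zero flags. Let $S$ contain each block independently with probability $x$. Then
$$\psi(x)=\mathbb EF(t^S)=\sum_J\Delta_Jx^{|J|},\qquad \Delta_J=\sum_{S\subseteq J}(-1)^{|J\setminus S|}F(t^S).$$
This polynomial has degree at most $q$ and is bounded on $[0,1]$ by $\|F\|_\Omega$, the supremum of $|F|$ on $\Omega$. With $T_q$ the Chebyshev polynomial, V. A. Markov's inequality gives
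$$|\psi^{(h)}(0)|\le2^hT_q^{(h)}(1)\|F\|_\Omega\le\frac{(2q^2)^h}{h!}\|F\|_\Omega .$$

Let $\overline\Delta$ be the average of $\Delta_J$ over $|J|=h$, so that $\psi^{(h)}(0)=h!\binom Bh\overline\Delta$. Using $h!\ge(h/e)^h$ and $\binom Bh\ge(B/h)^h$, we obtain
$$|\overline\Delta|\le\Big(\frac{2e^2q^2}{hB}\Big)^h\|F\|_\Omega\le\tfrac12\|F\|_\Omega .$$
For $|J|=h$, every point appearing in $\Delta_J$, other than the one with $S=\emptyset$, lies in $Z_0$. Hence
$$|F(t)|\le\tfrac12\|F\|_\Omega+2^h\|F\|_{Z_0}.$$
Taking the supremum over $t$ yields $\|F\|_\Omega\le2^{h+1}\|F\|_{Z_0}$. In particular,
$$|G(t^*)|\le2^{h+1}\|G\|_{Z_0}\qquad\text{for all }G\in\mathcal V_q.$$
This inequality survives uniform limits, but it fails for the continuous function $\operatorname{dist}(\cdot,Z_0)$. By Lemma 1, $K_q$ is not universal. ∎

We now choose the parameters. Lemma 3 shows that generically $q_{\rm un}(s)>\sqrt{hB/30}$ whenever $4BW+1\le M$. Put $\beta=1+\ln(r/\ell)\ge1$.

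Suppose first that $M\le r$ or $\ell<10\beta$. Then $\Gamma(r,M)\le\sqrt{10\min(r,M)}$. Take $h=1$, so that $W=1$, and $B=\lfloor(\min(r,M)-1)/4\rfloor$. If $B\ge1$, Lemma 3 gives the claimed bound. If $B=0$, the bound follows from $q_{\rm un}\ge1$.

Otherwise take $B=r$ and $h=\lfloor\ell/(10\beta)\rfloor\ge1$. The identity $r\binom{r-1}{i-1}=i\binom ri$ gives
$$4rW+1\le5h\sum_{i\le h}\binom ri\le\Big(\frac{5er}h\Big)^h .$$
The function $x\ln(5er/x)$ is increasing for $0<x\le r$, so
$$h\ln\frac{5er}h\le\frac\ell{10\beta}\big(\ln50+\beta+\ln\beta\big)\le\frac{\ln50+2}{10}\,\ell<\ell\ln2 .$$
Thus $4rW+1\le2^\ell\le M$, and Lemma 3 applies. Since $hB\ge r\ell/(20\beta)=\Gamma(r,M)^2/20$, the lower bound follows. ∎
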